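\documentclass[12pt, a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\op}{\mathrm{op}}
\newcommand{\nt}{\lfloor nt \rfloor}

\title{The Wiener Spiral and Other Euclidean Snowflakes\\ as Subsets of $\ell_p$-Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wiener spiral is the Gromov--Hausdorff limit of a class of random walks in $\ell_p$-spaces of growing dimension. We prove that it is itself isometric to a subset of $\ell_p$ for every $p\in[1,\infty)$. More generally, for $\alpha\in(0,1)$, the space $\R^k$ with the metric $|x-y|^\alpha$ embeds isometrically in $\ell_p$ if and only if $p\geq2$ or $p(1-\alpha)\geq k-1$. It follows that the $q/p$-snowflake of $\ell_q$ embeds isometrically in $\ell_p$ for $1\leq q<p$, which answers a question of Albiac and Baudier. We also consider walks whose steps have uncorrelated centred components with a fixed common law and a finite moment of order $\max(p,2)$. We show that the rescaled path lies at a vanishing Hausdorff distance from a random exact copy of the spiral in $\ell_p$.
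\end{abstract}

\section{Introduction}

Let $p\in[1,\infty)$, and let $S_n^{(d)}$, $n\geq0$, be the random walk in $\R^d\subset\ell_p$ which starts at the origin and whose steps are independent copies of
\begin{equation}\label{eq:step}
  X^{(d)}=d^{-1/p}(\xi_1,\ldots,\xi_d).
\end{equation}
Here $\xi_1,\ldots,\xi_d$ are uncorrelated, and each has the law of a fixed centred random variable $\xi$ with variance $\sigma^2\in(0,\infty)$. Write $M_p=\E|Z|^p$ for a standard normal $Z$.

The \emph{Wiener spiral} is the interval $[0,1]$ with the metric $\sqrt{|t-s|}$. Jin \cite{Jin} proved that, if $\E|\xi|^{2p}<\infty$ and $n,d\to\infty$, then $n^{-1/2}\{S_0^{(d)},\ldots,S_n^{(d)}\}$ converges in probability, in the Gromov--Hausdorff sense, to the Wiener spiral scaled by $\sigma M_p^{1/p}$. The case $p=2$ is due to Kabluchko and Marynych \cite{KM}. Heavy-tailed steps are treated in \cite{KMR,JM}.

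For $p=2$ more is known. The spiral is a subset of $\ell_2$, and the path is close to a copy of it in the Hausdorff distance \cite{KM}. Jin points out that for $p\neq2$ Gromov--Hausdorff convergence does not imply convergence up to isometries of $\ell_p$. This raises a more basic question: does $\ell_p$ contain the limit at all?

For $\alpha\in(0,1)$, the \emph{$\alpha$-snowflake} of a metric space is obtained by raising its metric to the power $\alpha$. By Schoenberg's theorem \cite{Sch}, snowflakes of Euclidean spaces embed isometrically in $\ell_2$, and hence in $L_p[0,1]$. So their finite subsets embed isometrically in $\ell_p$, see \cite{Ball}. This does not settle the question for infinite sets. For instance, the Euclidean plane is not linearly isometric to a subspace of $\ell_p$ unless $p$ is an even integer \cite{DJP}, and isometric embeddability in $\ell_1$ is not determined by finite subsets even for countable spaces \cite{DW}. Assouad's theorem \cite{As} gives bi-Lipschitz embeddings of Euclidean snowflakes in finite dimension, but no infinite snowflake embeds isometrically in a finite-dimensional normed space \cite{LRW}.

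Our main result determines which Euclidean snowflakes lie in $\ell_p$. We state it as an identity, which also makes sense for $p<1$. The Euclidean norm is denoted by $|\cdot|$.

\begin{theorem}\label{thm:main}
Let $k\in\N$ and $0<\beta<p<\infty$. There exist functions $f_j:\R^k\to\R$, $j\geq1$, such that
\begin{equation}\label{eq:main}
  |x-y|^\beta=\sum_{j=1}^\infty|f_j(x)-f_j(y)|^p,\qquad x,y\in\R^k,
\end{equation}
if and only if $p\geq2$ or $p-\beta\geq k-1$. If both conditions fail, then no such identity holds on any open ball.
\end{theorem}

For $p\geq1$ and $\beta=\alpha p$, identity \eqref{eq:main} says that the $\alpha$-snowflake of $\R^k$ embeds isometrically in $\ell_p$. Thus every $\ell_p$ with $1\leq p<\infty$ contains the Wiener spiral. For $1\leq p<2$, it contains the $\alpha$-snowflake of the plane exactly when $\alpha\leq1-1/p$, and it contains no snowflake of a three-dimensional ball. This threshold is absent both in $L_p[0,1]$ and in the bi-Lipschitz theory.

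Mendel and Naor \cite[Remark~5.10]{MN} embedded the $q/p$-snowflake of $L_q$ isometrically in $L_p$ for $q<p$. Albiac and Baudier \cite[Proposition~5.2]{AB} obtained a bi-Lipschitz analogue for sequence spaces and left open whether it has an isometric version. Part (i) below shows that it does. Part (ii) extends the classification to $k=\infty$.

\begin{corollary}\label{cor:seq}
(i) For $0<q<p<\infty$ there is a map $F:\ell_q\to\ell_p$ with $\|F(x)-F(y)\|_p^p=\|x-y\|_q^q$ for all $x,y\in\ell_q$.

(ii) Let $p\in[1,\infty)$ and $\alpha\in(0,1)$. The $\alpha$-snowflake of $\ell_2$ embeds isometrically in $\ell_p$ if and only if $p\geq2$ and $\alpha\leq2/p$.
\end{corollary}

There are enough copies of the spiral to follow the random walk. Let $\mathcal W$ be the family of maps $W:[0,1]\to\ell_p$ such that $\|W(t)-W(s)\|_p=\sigma M_p^{1/p}\sqrt{|t-s|}$ for all $s,t$.

\begin{theorem}\label{thm:walk}
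Let $p\in[1,\infty)$ and $d=d(n)\to\infty$. Assume that the steps are given by \eqref{eq:step} with $\E|\xi|^{\max(p,2)}<\infty$. Then
\[
  \inf_{W\in\mathcal W}\ \sup_{t\in[0,1]}\big\|n^{-1/2}S^{(d)}_{\nt}-W(t)\big\|_p\to0
  \quad\text{in probability as } n\to\infty.
\]
\end{theorem}

The approximating spiral depends on $n$ and on the realisation of the walk. Theorem~\ref{thm:walk} implies the main theorem of \cite{Jin}, under a weaker moment assumption.

The construction starts from an integral version of \eqref{eq:main}. We replace most of the integral by a finite random sum, and show that the error plus a small multiple of $|x-y|^\beta$ is again such an integral. This step is then repeated. The difficulty is that $|f(x)-f(y)|^p$ is singular on the set $\{f(x)=f(y)\}$. Informally, at scale $h$ the singularity has size $h^p$ and links each cell to about $h^{1-k}$ others, while the snowflake can absorb $h^\beta$ per cell. For $p>2$ a different argument avoids this count.

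The idea of exhausting a metric while keeping a reserve to absorb errors goes back to Nash \cite{Nash}. Our averaging over similarities is analogous to Calder\'on's reproducing formula, and is a continuous version of the sum over scales in \cite{As,AB}.

Section~\ref{sec:abs} contains two theorems on the errors that a snowflake can absorb. In Section~\ref{sec:lln} they are used to prove a law of large numbers. The results stated above are proved in Section~\ref{sec:proofs}.

\section{Absorption theorems}\label{sec:abs}

Fix $0<\beta<p<\infty$, $k\in\N$, and one of the following cases:
\[
  \text{(I)}\ \ k=1;\qquad
  \text{(II)}\ \ k=2,\ p=\beta+1;\qquad
  \text{(III)}\ \ \beta>2.
\]
Positive constants $c,C$ may depend on $k,p,\beta$ and change from line to line. A \emph{dyadic} number is an integer power of $2$. The open ball of radius $R$ centred at the origin is $B_R$. Let $\sD_R$ be the separable Fr\'echet space of smooth real functions on $\R^k$ vanishing outside $B_R$. Put $\sD=\bigcup_{R\geq1}\sD_R$, with the $\sigma$-algebra generated by point evaluations.

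A \emph{kernel} is a symmetric Borel function on $\R^k\times\R^k$ which vanishes on the diagonal. The basic examples are
\[
  D(x,y)=|x-y|^\beta,\qquad K_f(x,y)=|f(x)-f(y)|^p,
\]
where $f$ takes values in a Euclidean space. For a function $e$ of two variables, write
\[
  e^\top(x,y)=e(y,x),\qquad (e\circ g)(x,y)=e(gx,gy),\qquad e[\vs]=\iint e\,d\vs\,d\vs .
\]

In cases (I) and (III), a measure on $\sD$ is called \emph{admissible} if it is a countable sum of finite measures. Case (II) requires one more condition. Let $Y_f=-(\partial_2f)\partial_1+(\partial_1f)\partial_2$, a vector field tangent to the level curves of $f$. We call $\tilde f$ \emph{transversal} to $f$ if $Y_f\tilde f$, $Y_f^2\tilde f$ and $Y_f^3\tilde f$ have no common zero in $\{\nabla f\neq0,\ \nabla\tilde f\neq0\}$. The transversal pairs form a $G_\delta$ set in each $\sD_R\times\sD_R$. In case (II) we additionally require of an admissible measure that, for every $f\in\sD$, almost every $\tilde f$ is transversal to $f$.

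Let $\sM$ be the cone of everywhere finite kernels $\int K_f\,\mu(df)$ with admissible $\mu$. It is invariant under similarities. It is closed under countable sums and under integration over a $\sigma$-finite parameter space, provided that the result is finite and the representing measures depend measurably on the parameter. The families used below are built from similarities and from Gaussian laws with measurably varying covariances, so this measurability always holds.

\begin{lemma}\label{lem:gauss}
Let $\Gamma$ be a smooth covariance function on $\R^k\times\R^k$ which is constant in each variable outside an open ball $U$. In case (II), assume also that $\Gamma[\vs]>0$ for each nonzero real distribution $\vs$ supported at a single point of $U$. Then
$\big(\Gamma(x,x)+\Gamma(y,y)-2\Gamma(x,y)\big)^{p/2}\in\sM$.
\end{lemma}

\begin{proof}
A centred Gaussian field with covariance $\Gamma$ has a smooth version, which is constant outside $U$. Subtracting this constant gives a random $\tilde f\in\sD$, and the kernel equals $M_p^{-1}\E K_{\tilde f}$.

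In case (II), fix $f$. At a point of $U\cap\{\nabla f\neq0\}$, the operators $Y_f,Y_f^2,Y_f^3$ have different orders, so the Gaussian vector $(Y_f^i\tilde f)_{i=1,2,3}$ is nondegenerate. Bulinskaya's lemma \cite[Proposition~6.11]{AW} states that a $C^1$ random field from an open subset of $\R^2$ to $\R^3$ with locally bounded one-point densities almost surely has no zero. Since $\nabla\tilde f=0$ outside $U$, the law of $\tilde f$ is admissible.
\end{proof}

Let $G$ be the group of similarities $gx=\lambda Ox+z$, where $\lambda>0$, $O$ is orthogonal and $z\in\R^k$. The measure $dg=\lambda^{-1}d\lambda\,dO\,dz$ is right invariant. Put $G_0=\{1\leq\lambda\leq2,\ |z|\leq1\}$. For a kernel $L\geq0$, define
\[
  \bar L(|x-y|)=\iint L(Ox+z,Oy+z)\,dO\,dz.
\]

\begin{lemma}\label{lem:avg}
The kernel $D$ belongs to $\sM$. If $L\in\sM$ and $\bar L(u)\leq au^\beta$ for all $u>0$, then $CaD-\int_{G_0}L\circ g\,dg\in\sM$.
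\end{lemma}

\begin{proof}
Let $L_*\in\sM$ be given by Lemma~\ref{lem:gauss} for $\Gamma=\omega(x)\omega(y)e^{-|x-y|^2}$, where $\omega\in\sD_1$ is positive on $B_1$. Then $\kappa=\bar L_*$ is continuous and $0<\kappa(u)\leq C\min(1,u)^p$ for $u>0$. For $F\geq0$ and $u=|x-y|>0$,
\[
  \int_GF(1/\lambda)L_*(gx,gy)\,dg
  =\int_0^\infty F(1/\lambda)\kappa(\lambda u)\frac{d\lambda}{\lambda}
  =\int_0^\infty\kappa(1/\lambda)F(\lambda u)\frac{d\lambda}{\lambda}.
\]
The left-hand side is in $\sM$ whenever it is finite. The choice $F(u)=u^\beta$ gives $cD$, where $c$ is finite because $0<\beta<p$. The choice $F(u)=au^\beta-\bar L(u)$ gives
$acD-\int_G\kappa(1/\lambda)L\circ g\,dg\in\sM$.
The claim follows, since $L\circ g\in\sM$ for all $g$ and $\kappa(1/\lambda)$ is bounded away from zero on $G_0$.
\end{proof}

Errors will be measured by the seminorm
\[
  \|e\|_D=\inf\{a>0:\ aD+e\in\sM\ \text{and}\ aD-e\in\sM\}\in[0,\infty].
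\]
If $a>\|e\|_D$, then $aD\pm e\in\sM$, and in particular $|e|\leq aD$.

Fix $R\geq1$ and positive numbers $A_0,A_1,\ldots$, and let $\|\cdot\|_\op$ be the norm of an integral operator on $L^2(B_{5R})$. A smooth function $e$ on $\R^k\times\R^k$ is a \emph{block} with dyadic \emph{scales} $r,s\leq1$ and \emph{size} $N\geq1$ if the following conditions hold.
\begin{itemize}
\item[(a)] The function $e$ vanishes for $|x-y|\leq\max(r,s)$, and is constant in each variable outside $B_R$.
\item[(b)] Either $r=s$, or $e(x,y)e(y,x)=0$ for all $x,y$.
\item[(c)] There is a function $\mathfrak m(x,y)\in[0,1]$ with $\|\mathfrak m\|_\op\leq N(rs)^{k/2}$ such that, for all multi-indices $\gamma,\gamma'$,
\[
  r^{|\gamma|}s^{|\gamma'|}\big|\partial_x^\gamma\partial_y^{\gamma'}e\big|\leq A_{|\gamma|+|\gamma'|}\,\mathfrak m .
\]
\end{itemize}
The \emph{weight} of the block is
\[
  w(e)=\Big(N\big(1+(rs)^{-k/2}\|e\|_\op\big)\Big)^{1/2}\leq(1+A_0)^{1/2}N.
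\]

\begin{theorem}[Absorption of blocks]\label{thm:blocks}
For countably many blocks $e_i$ with scales $r_i,s_i$, and coefficients $c_i\geq0$,
\[
  \Big\|\sum_ic_i(e_i+e_i^\top)\Big\|_D
  \leq C\sup_{\varrho}\ \varrho^{-\beta}\sum_{i:\,\min(r_i,s_i)=\varrho}c_i\,w(e_i),
\]
whenever the right-hand side is finite. The constant depends only on $k,p,\beta,R$ and $(A_n)$.
\end{theorem}

\begin{proof}
First consider a single block $e$ of weight $w$, and fix $g\in G_0$. We shall realise a multiple of $e+e^\top$ by perturbing a covariance function. Put $t=\pm\tau/w$, where $\tau\leq\min(1,1/(4A_0))$ is chosen later. Let $F(u)=(2^{p/2}+u)^{2/p}-2$. Define $E=\frac12F(t(e+e^\top))$ if $r=s$, and $E=F(te)$ otherwise. By (b),
\begin{equation}\label{eq:E}
  E+E^\top=F\big(t(e+e^\top)\big).
\end{equation}
Take smooth $\omega_0,\omega_1\geq0$ with $\omega_0^2+\omega_1^2=1$, $\omega_0=1$ on $B_{2R+1}$ and $\{\omega_0>0\}=B_{2R+2}$. Put $\upsilon=\omega_0/(1+\omega_1)$ and
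\[
  H(x,y)=\upsilon(gx)\upsilon(gy)E(x,y).
\]
This smooth function vanishes outside $B_{5R}\times B_{5R}$.

Let $\Pi_j$ be the Fourier projection onto the frequencies $\zeta$ with $2^{j-1}<r|\zeta|\leq2^j$ for $j\geq1$, and onto $r|\zeta|\leq1$ for $j=0$. Define $\Pi_l'$ in the same way with $s$ in place of $r$. Split $H=H_1+H_2$ according to the linear part of $F$ and the remainder. The scaled derivatives of order $n$ of $H_1$ and $H_2$ are bounded by $C_n|t|\mathfrak m$ and $C_nt^2\mathfrak m$, respectively. If $r=s$, then $\mathfrak m$ is replaced here by $\mathfrak m+\mathfrak m^\top$. Using $n$ derivatives gains a factor $C_n2^{-n\max(j,l)}$ in the norm of $\Pi_jH_i\Pi_l'$.

Taking the infimum over $n$, we obtain a positive nonincreasing sequence $(\vartheta_j)$, independent of $e$, $g$ and $\tau$, such that $2^{nj}\vartheta_j\to0$ for every $n$ and
\begin{align*}
  (rs)^{-k/2}\|\Pi_jH_1\Pi_l'\|&\leq C|t|\min\big((rs)^{-k/2}\|e\|_\op,\ N\vartheta_{\max(j,l)}^4\big),\\
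  (rs)^{-k/2}\|\Pi_jH_2\Pi_l'\|&\leq Ct^2N\vartheta_{\max(j,l)}^4.
\end{align*}
Bounding the minimum by the geometric mean and using the definition of $w$ gives
\begin{equation}\label{eq:LP}
  \|\Pi_jH\Pi_l'\|\leq C\tau(rs)^{k/2}\vartheta_j\vartheta_l.
\end{equation}

Let $\varphi$ be the convolution square of a nonzero, nonnegative, radial smooth function supported in $B_{1/2}$. Then $\hat\varphi\geq0$, and $\hat\varphi\geq c$ on $B_1$. Put
\[
  \mathsf C(u)=c\sum_{j\geq0}\vartheta_j2^{jk}\varphi(2^ju),
\]
with $c$ chosen so that $\mathsf C(0)=1$. This function is smooth, radial, positive definite, and vanishes outside $B_1$. Its Fourier transform is at least $c\vartheta_j$ on $B_{2^j}$. Hence, for a finitely supported signed measure $\vs$,
\[
  \|\vs\|_{(r)}^2:=\iint\mathsf C\big(\lambda(x-y)/r\big)\,d\vs\,d\vs
  \geq cr^k\sum_j\vartheta_j\|\Pi_j\vs\|_2^2 .
\]
Together with \eqref{eq:LP} and the Cauchy--Schwarz inequality, this yields
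\begin{equation}\label{eq:H}
  |H[\vs]|\leq C\tau\|\vs\|_{(r)}\|\vs\|_{(s)}.
\end{equation}

Define a covariance function with unit variance by
\[
  \Gamma(x,y)=\tfrac12\omega_0(x)\omega_0(y)
  \Big(\mathsf C\Big(\frac{x-y}r\Big)+\mathsf C\Big(\frac{x-y}s\Big)\Big)+\omega_1(x)\omega_1(y).
\]
Fix $y_0$ with $|y_0|=R$. Given $\vs$, put
\[
  \vs'=(\omega_0\circ g)\vs+\Big(\int\omega_1\circ g\,d\vs\Big)\delta_{y_0}.
\]
We have $\upsilon\omega_0=1-\omega_1$ and $\upsilon(gy_0)=1$, and $\omega_1\circ g$ vanishes on $B_R$. Since $E$ is constant in each variable outside $B_R$, it follows that $E[\vs]=H[\vs']$. Both $\|\vs'\|_{(r)}^2$ and $\|\vs'\|_{(s)}^2$ are at most $C(\Gamma\circ g)[\vs]$. By \eqref{eq:H}, we can fix $\tau$ so small that
\[
  \Gamma'=\Gamma\circ g-\tfrac12(E+E^\top)
  \quad\text{satisfies}\quad
  \Gamma'[\vs]\geq\tfrac12(\Gamma\circ g)[\vs]\quad\text{for all }\vs.
\]
This inequality extends to distributions supported at a point. As $\hat{\mathsf C}>0$, Lemma~\ref{lem:gauss} applies to $\Gamma$ and to $\Gamma'$, in the latter case with $U=g^{-1}B_{2R+2}$.

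If $e(x,y)\neq0$, then $|x-y|>\max(r,s)$ and at least one of the two points lies in $B_R$. Hence $\Gamma(gx,gy)=0$. With $L=(2-2\Gamma)^{p/2}\in\sM$, identity \eqref{eq:E} therefore gives
\begin{equation}\label{eq:one}
  L\circ g\pm\frac{\tau}{w}(e+e^\top)=(2-2\Gamma')^{p/2}\in\sM .
\end{equation}
Moreover, $L(x,y)\leq C\min(1,|x-y|/\min(r,s))^p$, and $L$ vanishes when both points are outside $B_{2R+2}$. So $\bar L$ satisfies a bound of the same form.

Now let $L_i$ correspond to $e_i$, and let $a$ be the supremum in the statement. The kernel $L'=\sum_ic_iw(e_i)L_i$ is finite, and
\[
  \overline{L'}(u)\leq Ca\sum_{\varrho\ \mathrm{dyadic}}\varrho^\beta\min(1,u/\varrho)^p\leq Cau^\beta .
\]
By \eqref{eq:one}, the series in the statement converges absolutely at each point, and
\[
  \tau^{-1}L'\circ g\pm\sum_ic_i(e_i+e_i^\top)\in\sM,\qquad g\in G_0.
\]
It remains to average over $G_0$ and apply Lemma~\ref{lem:avg}.
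\end{proof}

The representing measures in this proof depend measurably on the blocks. Thus a bound from Theorem~\ref{thm:blocks} which is uniform in a parameter remains valid after averaging over that parameter.

The second absorption theorem concerns case (III). Let $I,J$ be the closed unit balls centred at $0$ and at a point $x_*$ with $|x_*|=10$. Let $I',J'$ be the concentric closed balls of radius $2$. Denote by $\sA$ the space of functions $\sum_ia_i(x)b_i(y)$ on $I'\times J'$ with smooth $a_i,b_i$ and finite norm
\[
  \inf\sum_i\|a_i\|_{C^1}\|b_i\|_{C^1},\qquad \|a\|_{C^1}=\sup|a|+\sup|\nabla a|,
\]
where the infimum is over all such representations. It is a separable Banach algebra on which point evaluations are continuous. Hence pointwise measurable families are measurable in $\sA$, and Minkowski's integral inequality applies to them. Put
\[
  \|e\|_*=\sup_{g\in G}\lambda^{-\beta}\|e\circ g\|_{\sA}.
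\]
Evaluation at $(0,x_*)$ shows that $|e|\leq\|e\|_*D$ for every kernel $e$.

\begin{theorem}[Absorption when $p>2$]\label{thm:big}
In case (III), $\|e\|_D\leq C\|e\|_*$ for every kernel $e$.
\end{theorem}

We first estimate $K_V$ in $\sA$.

\begin{lemma}\label{lem:tensor}
If $p>2$ and $V:\R^k\to\R^3$ is smooth and Lipschitz, then $\|K_V\|_\sA\leq C\operatorname{Lip}(V)^p$.
\end{lemma}

\begin{proof}
By homogeneity, let $\operatorname{Lip}(V)=1$, so that $|V(x)-V(y)|\leq14$ on $I'\times J'$. Multiply $|u|^p$ by a smooth cutoff equal to one for $|u|\leq14$. The Fourier transform of the product is $O((1+|\zeta|)^{-3-p})$. The real and imaginary parts of $e^{i\langle\zeta,V(x)\rangle}e^{-i\langle\zeta,V(y)\rangle}$ have norms at most $C(1+|\zeta|)^2$. Since $p>2$, the Fourier inversion integral converges in $\sA$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:big}]
Fix nonzero smooth $\chi_I,\chi_J\geq0$ supported in the interiors of $I,J$, and $\phi\in\sD$ with $\phi=1$ on $I$ and $\phi=0$ on $J$. Let $a,b$ be smooth functions on $I,J$ with $C^1$-norms at most $1/2$. For small $\eta>0$, put
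\[
  U_{a,b}=\big(\chi_I\sqrt{1-a^2},\ \chi_J\sqrt{1-b^2},\ \chi_Ia-\chi_Jb\big),
  \qquad \Phi_{a,b}=(\phi,\eta U_{a,b}).
\]
Then $K_{\Phi_{a,b}}\in\sM$ by Lemma~\ref{lem:gauss}. Let $P=(\chi_Ia)(x)(\chi_Jb)(y)$ and $Q=\chi_I(x)^2+\chi_J(y)^2$. Define the kernel $\rho$ by
\begin{equation}\label{eq:rho}
  K_{\Phi_{a,b}}=K_{\Phi_{0,0}}+p\eta^2(P+P^\top+\rho).
\end{equation}
Since $|U_{a,b}|=\chi_I+\chi_J$ does not depend on $a,b$, the kernel $\rho$ vanishes unless both points lie in $I\cup J$. Computing it on each of the four products of $I$ and $J$ gives
\[
  \rho=\rho_1+\rho_1^\top+\frac{\eta^{p-2}}p\sum_{S\in\{I,J\}}
  \big(K_{\one_SU_{a,b}}-K_{\one_SU_{0,0}}\big),
\]
where
\[
  \rho_1=\frac{(1+\eta^2(Q+2P))^{p/2}-(1+\eta^2Q)^{p/2}}{p\eta^2}-P.
\]
On $I'\times J'$, the function $\rho\circ g$ vanishes unless $\lambda\leq2$ and $|z|\leq15$. The part coming from $\rho_1+\rho_1^\top$ vanishes unless also $\lambda\geq1/2$, and by the binomial series its norm is at most $C\eta^2$. Lemma~\ref{lem:tensor} bounds the remaining part. Thus, uniformly in $a,b$,
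\begin{equation}\label{eq:rhobound}
  \|\rho\circ g\|_\sA\leq C(\eta^2+\eta^{p-2})\,\lambda^p\,\one\{\lambda\leq2,\ |z|\leq15\}.
\end{equation}

Suppose that $\|e\|_*\leq1$. For each $g$, we can write
\[
  \lambda^\beta(e\circ g^{-1})(x,y)=C_1\sum_i\pi_i\,a_i(x)b_i(y),\qquad (x,y)\in I\times J,
\]
where $C_1$ is a constant, $(\pi_i)$ is a probability vector, and $a_i,b_i$ are as above. The choice can be made measurably in $g$. Indeed, a representation on $I'\times J'$ for one $g$ provides representations on $I\times J$ for all nearby $g$, and countably many such neighbourhoods cover $G$. Let $P_i,\rho_i$ correspond to $a_i,b_i$.

By right invariance, $c_1=\int_G\chi_I(gx)\chi_J(gy)\,dg\in(0,\infty)$ does not depend on $x\neq y$. Therefore
\[
  e=\frac{C_1}{2c_1}\int_G\sum_i\pi_i\,(P_i+P_i^\top)\circ g\ \lambda^{-\beta}dg.
\]
Define
\[
  e'=-\frac{C_1}{2c_1}\int_G\sum_i\pi_i\,\rho_i\circ g\ \lambda^{-\beta}dg.
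\]
As in Lemma~\ref{lem:avg}, $\int_GK_{\Phi_{0,0}}\circ g\,\lambda^{-\beta}dg$ is a finite multiple of $D$. So integrating \eqref{eq:rho} gives $C_\eta D+e-e'\in\sM$. By right invariance and \eqref{eq:rhobound},
\[
  \|e'\|_*\leq C(\eta^2+\eta^{p-2})\int_0^2\lambda^{p-\beta-1}\,d\lambda\leq\frac12
\]
for a sufficiently small fixed $\eta$.

Iterating, we obtain kernels $e_0=e,e_1,\ldots$ with $\|e_n\|_*\leq2^{-n}$ and $2^{-n}C_\eta D+e_n-e_{n+1}\in\sM$. Since $e_n\to0$ pointwise, summation gives $2C_\eta D+e\in\sM$. The same argument applies to $-e$.
\end{proof}

\section{Law of large numbers for the $\ell_p$-metric}\label{sec:lln}

Let $\mu$ be an admissible probability measure supported by a compact set $\sK\subset\sD_R$. Let $\mu_n$ be the empirical measure of the first $n$ terms of an independent sequence with law $\mu$. In this section constants may depend on $\sK$ and $R$.

\begin{theorem}[Law of large numbers]\label{thm:lln}
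In each of the cases (I)--(III), almost surely,
\[
  \Big\|\int K_f\,\mu_n(df)-\int K_f\,\mu(df)\Big\|_D\to0\quad\text{as }n\to\infty.
\]
\end{theorem}

We begin by isolating the singular part of $K_f$. Choose a smooth function $\chi$ on $[0,\infty)$ with $\chi=1$ on $[0,2]$, $\chi=0$ on $[4,\infty)$ and $\int_0^\infty u^p\chi(u)\,du=0$. Put $\psi(u)=u^p(\chi(u)-\chi(2u))$ for $u>0$, and $\psi(u)=0$ otherwise. Then $\psi$ is smooth, is supported in $[1,4]$, and has integral zero. Below, $h,\delta,r,s$ are dyadic, and $\delta$ is small. We have
\begin{equation}\label{eq:tail}
  T_f^\delta(x,y):=K_f(x,y)\,\chi\Big(\frac{|f(x)-f(y)|}{\delta}\Big)
  =\sum_{h\leq\delta}h^p\big(\psi_{f,h}+\psi_{f,h}^\top\big)(x,y),
\end{equation}
where $\psi_{f,h}(x,y)=\psi((f(x)-f(y))/h)$. For a probability measure $\pi$ on $\sK$, write $T_\pi^\delta=\int T_f^\delta\,\pi(df)$. We shall prove that, almost surely,
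\begin{equation}\label{eq:goal}
  \lim_{\delta\to0}\Big(\|T_\mu^\delta\|_D+\limsup_{n\to\infty}\|T_{\mu_n}^\delta\|_D\Big)=0.
\end{equation}

In cases (I) and (II) we split $\psi_{f,h}$ into blocks. Fix an integer $m\geq2$, a small $c_0\in(0,1)$, and a smooth nonincreasing function $\theta$ with $\theta=1$ on $[0,1]$ and $\theta=0$ on $[2,\infty)$. Let $r_h$ be the largest dyadic number not exceeding $c_0h^{1/m}$. For $f\in\sK$, define
\[
  q_r=c_0^{-2}\sum_{1\leq|\gamma|<m}\big(r^{|\gamma|}\partial^\gamma f/h\big)^2,
  \qquad \phi_{r_h}=\theta(q_{r_h}),
  \qquad \phi_r=\theta(q_r)-\theta(q_{2r})\quad(r<r_h).
\]
Then $\sum_{r\leq r_h}\phi_r=1$. The function $\phi_r$ is supported in the closed set $Z_r$, where $Z_{r_h}=\{q_{r_h}\leq2\}$ and $Z_r=\{q_r\leq2,\ q_{2r}\geq1\}$ for $r<r_h$. Since $q_{2r}\leq C(r/h)^2$, there is a dyadic constant $c_1$ such that only scales $r\geq c_1h$ occur.

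\begin{lemma}\label{lem:split}
Suppose that $N_r\geq1$ and that, for all $v\in\R$,
\begin{equation}\label{eq:count}
  \operatorname{vol}\{x\in Z_r\cap B_{5R}:\ |f(x)-v|\leq4h\}\leq N_rr^k .
\end{equation}
If $c_0$ is small enough, then $e_{h,r,s}=\phi_r(x)\phi_s(y)\psi_{f,h}(x,y)$ is a block with scales $r,s$ and size $\sqrt{N_rN_s}$. The numbers $A_n$ do not depend on $f,h,r,s$.
\end{lemma}

\begin{proof}
For $x\in Z_r$ and $|y-x|\leq r$, Taylor's formula gives $|f(y)-f(x)|\leq Cc_0h\leq h/2$. This proves the first part of (a). The second part holds because $f$ vanishes outside $B_R$. Condition (b) holds because $\psi$ is supported in $(0,\infty)$.

On $Z_r$ we have $r^{|\gamma|}|\partial^\gamma f|\leq C_\gamma h$ for all $|\gamma|\geq1$. This follows from $q_r\leq2$ if $|\gamma|<m$, and from $r^m\leq h$ otherwise. Hence the derivative bounds in (c) hold with
\[
  \mathfrak m(x,y)=\one\{x\in Z_r,\ y\in Z_s,\ |f(x)-f(y)|\leq4h\}.
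\]
Schur's test and \eqref{eq:count} give $\|\mathfrak m\|_\op\leq(N_rr^kN_ss^k)^{1/2}$.
\end{proof}

\begin{theorem}[The singular part on the line]\label{thm:I}
Relation \eqref{eq:goal} holds in case (I).
\end{theorem}

\begin{proof}
Choose $m$ with $1/m<p-\beta$. We claim that \eqref{eq:count} holds with $N_r=Ch^{-1/m}$. This is clear for $r=r_h$. If $r<r_h$, then at each point of $Z_r$ we have $|f^{(l)}|\geq2c_2hr^{-l}$ for some $1\leq l<m$, where $c_2\in(0,1)$ is a constant.

Following Yomdin \cite{Yom}, we approximate $f$ by polynomials. Divide $B_{5R}$ into at most $Ch^{-1/m}$ intervals, each of length at most a small multiple of $r_h$. On each of them, a Taylor polynomial $P$ of degree less than $m$ satisfies $|f^{(l)}-P^{(l)}|\leq c_2hr_h^{-l}$ for $0\leq l<m$. On this interval, the set in \eqref{eq:count} is contained in
\[
  \bigcup_{1\leq l<m}\big\{|P-v|\leq5h,\ |P^{(l)}|\geq c_2hr^{-l}\big\}.
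\]
For each $l$, the second condition defines at most $2m$ intervals. On an interval where $|P^{(l)}|\geq a$, the set $\{|P-v|\leq\eps\}$ has length at most $C_l(\eps/a)^{1/l}$, see \cite[Proposition~2.1]{CCW}. So the union has length at most $Cr$, which proves the claim.

For each $h$ there are at most $C\log^2(1/h)$ pairs $(r,s)$, all with $\min(r,s)\geq c_1h$. By Theorem~\ref{thm:blocks}, uniformly in $\pi$,
\[
  \|T_\pi^\delta\|_D\leq C\sum_{h\leq\delta}h^{p-\beta-1/m}\log^2(1/h)\to0
  \quad\text{as }\delta\to0. \qedhere
\]
\end{proof}

In case (II) the corresponding estimate is bounded but does not tend to zero. The missing gain comes from the asymptotic orthogonality of the singular parts of different functions.

Let $f\in\sD$ on $\R^2$, and let $a$ be continuous with compact support in $\{\nabla f\neq0\}$. Define $V_{f,a}:L^2(\R)\to L^2(\R^2)$ by $V_{f,a}u=a\cdot(u\circ f)$. By the coarea formula,
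\begin{equation}\label{eq:coarea}
  \|V_{f,a}\|^2=\sup_v\int_{\{f=v\}}\frac{a^2}{|\nabla f|}\,d\mathcal H^1 .
\end{equation}
The integral is a continuous, compactly supported function of $v$, as one sees by using $f$ as a local coordinate.

\begin{lemma}\label{lem:compact}
Let $\tilde f$ be transversal to $f$, and let $a,\tilde a\geq0$ be as above for $f,\tilde f$. Then $V_{f,a}^*V_{\tilde f,\tilde a}$ is compact.
\end{lemma}

\begin{proof}
The operator corresponds to the bilinear form $\int a\tilde a\,u(f)\,\tilde u(\tilde f)\,dx$. Note that $Y_f\tilde f$ is the Jacobian of the map $(f,\tilde f)$. Put $b_\eps=\theta((Y_f\tilde f)^2/\eps)$, and insert $1=(1-b_\eps)+b_\eps$ in the integral.

On the compact support of the first part, $(f,\tilde f)$ is a local diffeomorphism. A change of variables shows that this part has a bounded, compactly supported integral kernel. Hence it is compact.

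The second part is $V_{f,b_\eps b}^*V_{\tilde f,b}$, where $b=\sqrt{a\tilde a}$. By transversality, the zeros of $Y_f\tilde f$ in $\{b>0\}$ are isolated on each level curve of $f$. So the integrals in \eqref{eq:coarea} for $b_\eps b$ decrease to zero for every $v$ as $\eps\downarrow0$. By Dini's theorem, $\|V_{f,b_\eps b}\|\to0$.
\end{proof}

\begin{theorem}[The singular part in the plane]\label{thm:II}
Relation \eqref{eq:goal} holds in case (II).
\end{theorem}

\begin{proof}
Take $m=3$. For $u\in\sD$ and smooth $a\geq0$,
\begin{equation}\label{eq:div}
  \int_{\{|u-v|\leq\eps\}}a|\nabla u|^2\leq\eps\int|\operatorname{div}(a\nabla u)|.
\end{equation}
This follows by integrating $\operatorname{div}(a\nabla u)$ against the truncation of $u-v$ at $\pm\eps$. Put $\varkappa=h/r\geq h^{2/3}$. Apply \eqref{eq:div} to $u=\partial_if$ with $a=1$ and $v=0$, and then use the Cauchy--Schwarz inequality. We obtain
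\begin{equation}\label{eq:hess}
  \int_{\{|\nabla f|\leq C\varkappa\}}|\nabla^2f|^2\leq C\varkappa,
  \qquad
  \int_{\{|\nabla f|\leq C\varkappa\}}|\nabla^2f|\leq C\varkappa^{1/2}.
\end{equation}

Let $r<r_h$. On $Z_r$ we have $|\nabla f|\leq2\varkappa$, and either $|\nabla^2f|\geq c\varkappa/r$ or $|\nabla f|\geq c\varkappa$. By \eqref{eq:hess}, the points of the first kind have area at most $Cr^2/\varkappa\leq Cr^2h^{-1}\varkappa^{1/2}$. For the second kind, apply \eqref{eq:div} with $u=f$, $\eps=4h$ and $a=\theta(|\nabla f|^2/(4\varkappa^2))$. Here
\[
  |\operatorname{div}(a\nabla f)|\leq C|\nabla^2f|\,\one\{|\nabla f|\leq3\varkappa\}.
\]
So the points of the second kind with $|f-v|\leq4h$ have area at most $Ch\varkappa^{-3/2}=Cr^2h^{-1}\varkappa^{1/2}$. Thus \eqref{eq:count} holds with
\[
  N_r=Ch^{-1}(h/r)^{1/2}.
\]
This is also valid for $r=r_h$, because $r_h^{-2}\leq Ch^{-2/3}$.

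Fix a large dyadic $\Lambda$. Since $p-1=\beta$, Theorem~\ref{thm:blocks} bounds the contribution to $\|T_\pi^\delta\|_D$ of all blocks with $\max(r,s)>\Lambda h$ by
\begin{equation}\label{eq:flat}
  C\sup_\varrho\ \varrho^{-\beta}\sum_{h\leq\varrho/c_1}h^\beta\sum_{s>\Lambda h}(h/s)^{1/4}
  \leq C\Lambda^{-1/4}.
\end{equation}
For small $h$, the remaining blocks add up to
\[
  e_{f,h}=a_{f,h}(x)\,a_{f,h}(y)\,\psi_{f,h}(x,y),\qquad a_{f,h}=1-\theta(q_{2\Lambda h}).
\]
We have $q_{2\Lambda h}=4c_0^{-2}\Lambda^2|\nabla f|^2+O(\Lambda^4h^2)$. So, for $h\leq h_0(\Lambda)$, the functions $a_{f,h}$ are supported in $\{|\nabla f|\geq c/\Lambda\}$. They converge uniformly to a function $a_f$ as $h\to0$.

By \eqref{eq:div}, the set $\{|\nabla f|\geq c/\Lambda,\ |f-v|\leq4h\}$ has area at most $C_\Lambda h$. Hence $e_{f,h}$ is a block with both scales equal to $c_1h$ and with size $C_\Lambda/h$. Averaging the majorants $\mathfrak m$ shows that the same holds for $e_{\pi,h}=\int e_{f,h}\,\pi(df)$. Regard these blocks as operators, and put
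\[
  \Xi_\delta(f,\tilde f)=\sup_{h\leq\delta}h^{-2}\big\|e_{f,h}^*\,e_{\tilde f,h}\big\|_\op\leq C_\Lambda .
\]
For $h\leq\delta$,
\[
  \|e_{\pi,h}\|_\op^2=\|e_{\pi,h}^*\,e_{\pi,h}\|_\op\leq h^2\,\Xi_\delta[\pi],
  \qquad
  h^{p-\beta}w(e_{\pi,h})\leq C_\Lambda\big(h+h^{-1}\|e_{\pi,h}\|_\op\big)^{1/2}.
\]
Theorem~\ref{thm:blocks} and \eqref{eq:flat} now give, for $\delta\leq h_0(\Lambda)$,
\begin{equation}\label{eq:crit}
  \|T_\pi^\delta\|_D\leq C\Lambda^{-1/4}+C_\Lambda\big(\delta+\Xi_\delta[\pi]^{1/2}\big)^{1/2}.
\end{equation}

Let $\Psi_h$ be the convolution with $h^{-1}\psi(\cdot/h)$ on $L^2(\R)$. Then
\[
  e_{f,h}=h\,V_{f,a_{f,h}}\Psi_hV_{f,a_{f,h}}^*,
\]
and $V_{f,a_{f,h}}\to V_{f,a_f}$ in norm. The operators $\Psi_h^*$ are uniformly bounded, and they tend strongly to zero because $\int\psi=0$. If $\tilde f$ is transversal to $f$, then Lemma~\ref{lem:compact} gives $\|\Psi_h^*V_{f,a_f}^*V_{\tilde f,a_{\tilde f}}\|\to0$. Hence $\Xi_\delta(f,\tilde f)\to0$ as $\delta\to0$.

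Since $\mu$ is admissible, dominated convergence yields $\Xi_\delta[\mu]\to0$. For each $\delta$ and $\Lambda$, we have $\Xi_\delta[\mu_n]\to\Xi_\delta[\mu]$ almost surely, by the strong law for $U$-statistics with a bounded kernel. Letting $n\to\infty$, then $\delta\to0$, and then $\Lambda\to\infty$ in \eqref{eq:crit} proves \eqref{eq:goal}.
\end{proof}

\begin{theorem}[The singular part when $\beta>2$]\label{thm:III}
Relation \eqref{eq:goal} holds in case (III).
\end{theorem}

\begin{proof}
The function $\psi_{f,h}\circ g$ vanishes on $I'\times J'$ unless $\lambda\geq ch$. For such $\lambda$, Fourier inversion for $\psi$ gives
\[
  \|\psi_{f,h}\circ g\|_\sA
  \leq C\int|\hat\psi(\tau)|\big(1+|\tau|\lambda/h\big)^2d\tau
  \leq C(\lambda/h)^\beta .
\]
The same holds for $\psi_{f,h}^\top$. By \eqref{eq:tail} and Theorem~\ref{thm:big}, $\|T_\pi^\delta\|_D\leq C\delta^{p-\beta}$ for all $\pi$.
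\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lln}]
Fix $\delta$, and let $e_n=\int(K_f-T_f^\delta)\,(\mu_n-\mu)(df)$. These kernels are smooth and constant in each variable outside $B_R$. They vanish for $|x-y|\leq r$, with some dyadic $r=r(\delta)\leq1$. Almost surely $\mu_n\to\mu$ weakly on $\sK$, and then $e_n\to0$ uniformly together with each derivative.

A diagonal argument gives $t_n\to\infty$ such that each derivative of $t_ne_n$ is bounded uniformly in $n$. Thus the $t_ne_n$ are blocks with scales $r,r$, majorant $\mathfrak m=1$, and common parameters. By Theorem~\ref{thm:blocks}, $\|e_n\|_D=O(1/t_n)\to0$. Together with \eqref{eq:goal}, this proves the theorem.
\end{proof}

\section{Snowflakes and random walks in $\ell_p$}\label{sec:proofs}

\begin{theorem}[From integrals to sums]\label{thm:sum}
In each of the cases (I)--(III), let $L$ be a continuous kernel with $L-\eps D\in\sM$ for some $\eps>0$. Then $L=\sum_jK_{f_j}$ for a sequence $f_j\in\sD$.
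\end{theorem}

\begin{proof}
Let $x_1,x_2,\ldots$ be dense in $\R^k$. We construct decompositions
\[
  L=\Sigma_n+2^{-n}\eps D+L_n,\qquad L_n\in\sM,
\]
where $\Sigma_0=0$ and each $\Sigma_{n+1}-\Sigma_n$ is a finite sum of kernels $K_f$.

Finite measures on Polish spaces are tight. So the measure representing $L_n$ is a countable sum of finite measures, each with compact support in some $\sD_R$. Taking a long partial sum, write $L_n=L'+L''$. Here $L'$ is represented by a finite admissible measure with compact support in some $\sD_R$, and $L''\in\sM$ satisfies $L''(x_i,x_j)\leq2^{-n}$ for $i,j\leq n$. By Theorem~\ref{thm:lln}, there is a finite sum $\Sigma$ of kernels $K_f$ with $\|L'-\Sigma\|_D<2^{-n-1}\eps$. Put
\[
  \Sigma_{n+1}=\Sigma_n+\Sigma,\qquad
  L_{n+1}=L''+\big(2^{-n-1}\eps D+L'-\Sigma\big)\in\sM .
\]
Then $0\leq L_{n+1}\leq L''+2^{-n}\eps D$.

It follows that $\lim_n\Sigma_n=\sum_jK_{f_j}$ is at most $L$ everywhere, and equals $L$ at all pairs $(x_i,x_j)$. By the upper bound, $x\mapsto(f_j(x)-f_j(0))_j$ is a continuous map into $\ell_p$. Hence $\sum_jK_{f_j}$ is continuous, and so it equals $L$.
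\end{proof}

\begin{theorem}[An obstruction when $p<2$]\label{thm:obs}
Let $0<\beta<p<2$ and $k\geq2$. If \eqref{eq:main} holds for all $x,y$ in an open ball $U\subset\R^k$, then $p-\beta\geq k-1$.
\end{theorem}

\begin{proof}
All $f_j$ are H\"older continuous on $U$, and one of them, say $f$, is not constant. Put $s=(k+\beta)/2>1$, and let $H^s$ denote the $L^2$-Sobolev space. We use the formula
\[
  |x|^\beta=c\int_{\R^k}\big(1-\cos\langle\zeta,x\rangle\big)|\zeta|^{-k-\beta}d\zeta
\]
and its one-dimensional analogue for $|u|^p$. Integrate \eqref{eq:main} against $-\vs(x)\overline{\vs(y)}$, where $\vs\in C_c^\infty(U)$ has integral zero. Every term on the right-hand side becomes nonnegative. Keeping only the term of $f$, we get
\[
  \int_\R\Big|\int e^{i\tau f}\vs\,dx\Big|^2\frac{d\tau}{|\tau|^{1+p}}
  \leq C\int_{\R^k}\frac{|\hat\vs(\zeta)|^2}{|\zeta|^{2s}}\,d\zeta
  \leq C\|\vs\|_{H^{-s}}^2 .
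\]
The last step uses $\beta<2$ and the bound $|\hat\vs(\zeta)|\leq C|\zeta|\,\|\vs\|_{H^{-s}}$ for $|\zeta|\leq1$. This bound holds because $\vs$ is supported in $U$ and has integral zero.

For $u\in C_c^\infty(\R)$, Fourier inversion and the Cauchy--Schwarz inequality now give
\[
  \Big|\int u(f)\,\vs\,dx\Big|\leq C\|u\|_{H^{(1+p)/2}}\|\vs\|_{H^{-s}}.
\]
This extends to all $\vs\in C_c^\infty(U)$ by subtracting a multiple of a fixed test function, since $\sup|u|\leq C\|u\|_{H^{(1+p)/2}}$. By duality, for each $\phi\in C_c^\infty(U)$,
\[
  \|\phi\,u(f)\|_{H^s}\leq C_\phi\|u\|_{H^{(1+p)/2}}.
\]

Let $u_0\in C_c^\infty(\R)$ equal one on the bounded set $f(U)$. The choice $u(v)=vu_0(v)$ shows that $f\in H^1_{\mathrm{loc}}(U)$. Fix $\phi$ with $\|\phi\nabla f\|_2>0$, and take $u(v)=e^{itv}u_0(v)$ with $t\geq1$. Interpolation between $L^2$ and $H^s$ gives
\[
  t\|\phi\nabla f\|_2-C\leq\|\phi e^{itf}\|_{H^1}
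  \leq C\|\phi e^{itf}\|_{H^s}^{1/s}\leq Ct^{(1+p)/(k+\beta)} .
\]
Letting $t\to\infty$ yields $1+p\geq k+\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Necessity and the last assertion follow from Theorem~\ref{thm:obs}. Theorem~\ref{thm:sum} with $L=D$ gives \eqref{eq:main} in cases (I)--(III).

If \eqref{eq:main} holds with an exponent $q<p$ in place of $p$, then it also holds with $p$. Indeed, by case (I) we can write $|v-v'|^q=\sum_i|u_i(v)-u_i(v')|^p$ on $\R$, and then use the functions $u_i\circ f_j$. Thus case (II) settles $k=2$ for all $p\geq\beta+1$. This completes the proof for $p<2$, since then $p-\beta\geq k-1$ forces $k\leq2$.

Let $p\geq2$. If $\beta>2$, we are in case (III). If $\beta\leq2$, Schoenberg's theorem \cite{Sch} says that $(\ell_2,\|x-y\|_2^{\beta/2})$ embeds isometrically in $\ell_2$. So \eqref{eq:main} holds with the exponent $2$, and hence with $p$.
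\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:seq}]
For (i), take $k=1$ and $\beta=q$ in \eqref{eq:main}, and put $F(x)=(f_j(x_i)-f_j(0))_{i,j}$.

In (ii), sufficiency follows from Schoenberg's theorem and (i) with $q=2$. The condition $p\geq2$ is necessary by Theorem~\ref{thm:main} with $k=3$. The necessity of $\alpha\leq2/p$ is a known consequence (see \cite{Bau}) of the following result of Kalton and Randrianarivony \cite[Theorem~4.2]{KR}. Let $1<p<\infty$, and let $\Theta$ be a Lipschitz map into $\ell_p$ from the increasing $n$-tuples of positive integers with the Hamming metric. Then the tuples from some infinite set have an image of diameter at most $2\operatorname{Lip}(\Theta)n^{1/p}+1$.

If $F$ is an isometric embedding of the snowflake and $(\mathbf e_i)$ is the standard basis of $\ell_2$, take $\Theta(i_1,\ldots,i_n)=F(\mathbf e_{i_1}+\cdots+\mathbf e_{i_n})$. Then $(2n)^{\alpha/2}\leq4n^{1/p}+1$ for all $n$, so $\alpha\leq2/p$.
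\end{proof}

From now on, let $p\geq1$, $k=1$ and $\beta=p/2$. Denote by $\nu$ the Wiener measure on $C[0,1]$. Let $\mathsf W_p$ be the $p$-Wasserstein distance associated with the uniform norm on this space.

\begin{lemma}[A spiral with almost Brownian coordinates]\label{lem:brown}
For each $\eta>0$ there are functions $v_1,\ldots,v_l$ and $f_1,f_2,\ldots$ in $C[0,1]$, all vanishing at zero, such that
\[
  M_pD=\frac1l\sum_{i=1}^lK_{v_i}+\sum_{j=1}^\infty K_{f_j}\quad\text{on }[0,1]^2,
  \qquad
  \mathsf W_p\Big(\frac1l\sum_{i=1}^l\delta_{v_i},\nu\Big)<\eta .
\]
\end{lemma}

\begin{proof}
Fix a small $\eps>0$. Take $\omega\in\sD$ with $\omega\geq0$, $\omega=1$ on $[0,1]$ and $\int\omega^p\leq1+\eps$. Let $\mathsf B_\delta$ be a two-sided Brownian motion convolved with a standard mollifier at scale $\delta$. Put $f=\omega\mathsf B_\delta$ and $u_{\lambda,z}(t)=\lambda^{-1/2}f(\lambda t+z)$. A change of variables gives
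\begin{equation}\label{eq:cal}
  \int_0^\infty\!\!\int_\R\E K_{u_{\lambda,z}}\,dz\,\frac{d\lambda}\lambda=c_\delta D,
  \qquad
  c_\delta=\int_0^\infty\!\!\int_\R\E|f(z+\lambda)-f(z)|^p\,dz\,\frac{d\lambda}{\lambda^{1+p/2}} .
\end{equation}
For $\lambda\leq1$, the Gaussian variable $f(z+\lambda)-f(z)$ vanishes for $z$ outside a bounded set. Its standard deviation is at most
\[
  \omega(z)\min\big(\sqrt\lambda,\ C\lambda/\sqrt\delta\big)+C_\eps\lambda .
\]
For $\lambda>1$, the inner integral defining $c_\delta$ is at most $C_\eps$. Consequently, for small $\delta$,
\[
  c_\delta\leq(1+\eps)M_p\log(1/\delta)+C_\eps\leq(1+2\eps)M_p\log(1/\delta).
\]

The region $\delta^{1-\eps}\leq\lambda\leq\delta^\eps$, $0\leq z\leq1-\eps$ has mass at least $(1-3\eps)\log(1/\delta)$ under $dz\,d\lambda/\lambda$. Choose $(\lambda,z)$ from the normalised measure on this region, independently of the Brownian motion, and put $u=u_{\lambda,z}$. By \eqref{eq:cal},
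\[
  M_pD-(1-5\eps)\E K_u\in\sM .
\]
Suppose that $\delta^\eps\leq\eps$. Given $(\lambda,z)$, the restriction of $u-u(0)$ to $[0,1]$ is distributed as that of $\mathsf B_{\delta/\lambda}-\mathsf B_{\delta/\lambda}(0)$, and $\delta/\lambda\leq\delta^\eps$. So we can fix $\delta$ such that its law is at $\mathsf W_p$-distance less than $\eps$ from $\nu$.

Condition $u$ on a compact subset of some $\sD_R$ which has probability at least $1-\eps$ and is large enough to preserve this bound. The conditional law $\mu$ satisfies
\[
  (1-\eps)M_pD-(1-7\eps)\int K_u\,\mu(du)\in\sM .
\]
Let $u_1,\ldots,u_l$ be an independent sample from $\mu$, and put $v_i=(1-7\eps)^{1/p}(u_i-u_i(0))$. By Theorem~\ref{thm:lln}, almost surely for large $l$,
\[
  (1-\eps/2)M_pD-\frac1l\sum_{i=1}^lK_{v_i}\in\sM .
\]
Theorem~\ref{thm:sum} now provides the functions $f_j$, from which we subtract their values at zero. Empirical measures of a law on $C[0,1]$ with a finite $p$-th moment converge almost surely in $\mathsf W_p$. So the required bound holds if $\eps$ is small and $l$ is large.
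\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:walk}]
Let $b_i\in C[0,1]$ be the polygonal function whose value at $j/n$ is the $i$-th component of $d^{1/p}\sigma^{-1}n^{-1/2}S_j^{(d)}$. Put $\nu_n=d^{-1}\sum_{i=1}^d\delta_{b_i}$.

For any choice of indices $i_n\neq j_n$, the pair $(b_{i_n},b_{j_n})$ converges in law to $\nu\otimes\nu$, by Donsker's theorem for triangular arrays. Indeed, the two components of a step are uncorrelated, and the Lindeberg condition holds because their marginal laws are fixed. Thus, for bounded continuous $\Theta$ on $C[0,1]$, the covariances of $\Theta(b_i)$ and $\Theta(b_j)$ tend to zero uniformly in $i\neq j$. Since $d\to\infty$, Chebyshev's inequality shows that $\nu_n\to\nu$ weakly in probability.

Split $\xi$ into a bounded centred part and a centred part which is small in $L^{\max(p,2)}$. The Doob and Marcinkiewicz--Zygmund inequalities then show that the variables $\|b_1\|_\infty^p$, $n\geq1$, are uniformly integrable. All $b_i$ have the same law, so
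\begin{equation}\label{eq:wass}
  \mathsf W_p(\nu_n,\nu)\to0\quad\text{in probability}.
\end{equation}

Fix $\eta>0$, and take the functions from Lemma~\ref{lem:brown}. Form a list $y_1,\ldots,y_d$ by repeating each $v_i$ exactly $\lfloor d/l\rfloor$ times and adding zero functions. For large $d$, its empirical measure $\nu_d'$ satisfies $\mathsf W_p(\nu_d',\nu)<\eta$. Since $\lfloor d/l\rfloor/d\leq1/l$, there is a map $F:[0,1]\to\ell_p$ with $F(0)=0$ and
\[
  M_p|t-s|^{p/2}=\frac1d\sum_{i=1}^d|y_i(t)-y_i(s)|^p+\|F(t)-F(s)\|_p^p .
\]
Taking $s=0$ gives, for all $t\in[0,1]$,
\[
  \|F(t)\|_p^p=\int|y(t)|^p\,\nu(dy)-\int|y(t)|^p\,\nu_d'(dy)\leq C\eta .
\]

An optimal coupling of two empirical measures with $d$ atoms each can be given by a permutation. So we may reorder the $y_i$ so that $d^{-1}\sum_i\|b_i-y_i\|_\infty^p=\mathsf W_p(\nu_n,\nu_d')^p$. The curve
\[
  W(t)=\sigma\big(d^{-1/p}y_1(t),\ldots,d^{-1/p}y_d(t),F(t)\big)
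\]
belongs to $\mathcal W$, and
\[
  \sup_{t\in[0,1]}\big\|n^{-1/2}S^{(d)}_{\nt}-W(t)\big\|_p
  \leq\sigma\Big(\mathsf W_p(\nu_n,\nu)+\eta+(C\eta)^{1/p}+M_p^{1/p}n^{-1/2}\Big).
\]
Since $\eta$ is arbitrary, the result follows from \eqref{eq:wass}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Jin} B.~Jin. Convergence of random walks in $\ell_p$-spaces of growing dimension. arXiv:2512.03873, 2025.

\bibitem{KM} Z.~Kabluchko and A.~Marynych. Random walks in the high-dimensional limit I: The Wiener spiral. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 60, 2024. arXiv:2211.08538.

\bibitem{KMR} Z.~Kabluchko, A.~Marynych, and K.~Raschel. Random walks in the high-dimensional limit II: The crinkled subordinator. arXiv:2306.04747, 2023.

\bibitem{JM} B.~Jin and I.~Molchanov. Ranges of extremal processes and heavy-tailed random walks in spaces of growing dimension. arXiv:2510.18780, 2025.

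\bibitem{Sch} I.~J. Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.}, 44:522--536, 1938.

\bibitem{Ball} K.~Ball. Isometric embedding in $l_p$-spaces. \emph{European J. Combin.}, 11:305--311, 1990.

\bibitem{DJP} F.~Delbaen, H.~Jarchow, and A.~Pe{\l}czy\'nski. Subspaces of $L_p$ isometric to subspaces of $\ell_p$. \emph{Positivity}, 2:339--367, 1998.

\bibitem{DW} I.~Doust and A.~Weston. Squaring the circle: embedding $S^1$ in $\ell_1$. arXiv:2608.10422, 2026.

\bibitem{As} P.~Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bull. Soc. Math. France}, 111:429--448, 1983.

\bibitem{LRW} E.~Le~Donne, T.~Rajala, and E.~Walsberg. Isometric embeddings of snowflakes into finite-dimensional Banach spaces. \emph{Proc. Amer. Math. Soc.}, 146:685--693, 2018.

\bibitem{MN} M.~Mendel and A.~Naor. Euclidean quotients of finite metric spaces. \emph{Adv. Math.}, 189:451--494, 2004.

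\bibitem{AB} F.~Albiac and F.~Baudier. Embeddability of snowflaked metrics with applications to the nonlinear geometry of the spaces $L_p$ and $\ell_p$ for $0<p<\infty$. \emph{J. Geom. Anal.}, 25:1--24, 2015. Numbering as in arXiv:1206.3774.

\bibitem{Nash} J.~Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.}, 60:383--396, 1954.

\bibitem{AW} J.-M. Aza\"is and M.~Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.

\bibitem{Yom} Y.~Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.}, 264:495--515, 1983.

\bibitem{CCW} A.~Carbery, M.~Christ, and J.~Wright. Multidimensional van der Corput and sublevel set estimates. \emph{J. Amer. Math. Soc.}, 12:981--1015, 1999.

\bibitem{Bau} F.~Baudier. Quantitative nonlinear embeddings into Lebesgue sequence spaces. arXiv:1210.0588, 2012.

\bibitem{KR} N.~J. Kalton and N.~L. Randrianarivony. The coarse Lipschitz geometry of $\ell_p\oplus\ell_q$. \emph{Math. Ann.}, 341:223--237, 2008.

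\end{thebibliography}

\end{document}
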